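\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{A Short Proof of Scalable Exact Output Synchronization for Right-Invertible Discrete-Time Agents Under Disturbances and Measurement Noise With Known Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of two theorems of Liu, Zhang, Saberi and Stoorvogel on scalable exact output synchronization of discrete-time multi-agent systems. Our designs use no pre-compensators, regulator equations or homogenization. The exogenous signals are treated as part of the state, and the feedback is only required to drive the output to zero. The agents are assumed right-invertible and, jointly with their disturbances, detectable. In the homogeneous case, all modes lie in the closed unit disc and the graph has a directed spanning tree. In the heterogeneous case, detectability is through a local measurement, and the reference generator is detectable, has its modes in the closed unit disc and reaches every agent. As in the original problems, only the outputs are required to converge. The argument also covers the original protocols, once misprints in them are corrected.
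\end{abstract}

\section{Introduction}

Synchronization of a multi-agent system (MAS) means that the agents approach a common trajectory while each of them communicates only with its neighbors; see \cite{ren} for background. Many designs tune a gain to the spectrum of the graph, and a fixed controller may lose stability as the network grows \cite{tegling}.

Scalable, or scale-free, protocols avoid this by being computed from the agent models alone \cite{book}. Scardovi and Sepulchre \cite{scardovi} obtained such a protocol by letting neighbors exchange controller states. Versions that measure only relative outputs were given in \cite{chowdhury} and, for discrete time, in \cite{donya}.

Liu, Zhang, Saberi and Stoorvogel \cite{lzss} extended the theory to disturbances and measurement noise with known frequencies; see also \cite{lzss2}. Their Theorem~1 gives output synchronization of homogeneous MAS, and their Theorem~2 gives regulated output synchronization of heterogeneous MAS. Both proofs convert the agents into identical, stabilizable, disturbance-free systems. For the first theorem, this takes the regulator equations, a minimum-phase pre-compensator obtained from \cite{llc}, and proofs that the cascade is stabilizable and detectable. The second theorem also needs a squaring-down compensator, a remodeled reference generator and the homogenizing compensator of \cite{wsy}.

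Another established route for heterogeneous MAS is to give every agent a synchronized copy of the reference generator, which it then tracks \cite{wieland,su,huang,fattore}. These results rely on regulator equations for the reference. Under the hypotheses of \cite{lzss} those equations may have no solution (Section~\ref{ex2}).

In this paper we show that the conversion of the agents can be omitted. An agent together with its exosystems is already a disturbance-free system. That system is in general not stabilizable, but it is right-invertible whenever the agent is. This suffices to find a gain $K$ with $C(A-BK)^\nu=0$ for some $\nu$, and output synchronization asks no more of $K$. Apart from elementary linear algebra, the proofs of Theorems~\ref{thm1} and~\ref{thm2} below use one outside fact: if $(C,A)$ is detectable, then $A-HC$ is Schur stable for some $H$. We keep the right-invertibility, detectability, eigenvalue and graph conditions (Assumptions~\ref{ass1} and~\ref{ass2}, Definition~\ref{def1}). The conditions of \cite{lzss} on stabilizability and invariant zeros are not needed. Each theorem of \cite{lzss} also names a particular protocol, and Appendix~\ref{appC} treats these two protocols.

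The ingredients are known. Zeroing an output without stabilizing the state goes back to \cite{bpw}, and output deadbeat control is classical \cite{leden,marrari}. Protocol \eqref{prot} and the error variables in its analysis come from \cite{scardovi,donya,lzss}. The contraction argument in Appendix~\ref{appB} is that of Markov and Doeblin \cite{seneta}. Section~\ref{sec3} combines a distributed observer \cite{su,huang} with the exchange of output estimates \cite{grip} and with separate observers for the agents that measure the reference \cite{fattore}. Our contribution is the observation that one output-zeroing gain replaces the whole chain of pre-compensators.

\subsection*{Notations}

We omit the time argument and write $x^+$ for $x(k+1)$. The symbol $o(1)$ stands for any sequence that tends to zero, and $\col$ stacks vectors or matrices. A matrix is Schur stable if its spectrum lies in the open unit disc. A triple $(C,A,B)$ is \emph{right-invertible} if $C(zI-A)^{-1}B$ has a rational right inverse. We often use the implication
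\begin{equation}\label{fact}
x^+=\Phi x+o(1)\quad\text{and}\quad\sum_{k\ge0}\|M\Phi^k\|<\infty
\qquad\Longrightarrow\qquad Mx\to0 .
\end{equation}
It follows by dominated convergence from $Mx(k)=M\Phi^kx(0)+\sum_{l<k}M\Phi^lw(k-1-l)$, where $w$ is the $o(1)$ term. If $\Phi$ is Schur stable, it applies to every $M$.

A graph on $\{1,\dots,N\}$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ indicates an edge from $j$ to $i$. The number $\bar d_{\rm in}(i)$ is an upper bound for $\sum_ja_{ij}$ that is known to agent $i$. For a row stochastic matrix $D=[d_{ij}]$ and signals $v_1,\dots,v_N$, we put
\[
\Delta_iv=\sum_jd_{ij}(v_i-v_j)=v_i-\sum_jd_{ij}v_j .
\]

\begin{definition}\label{def1}
$\mathbb G^N$ consists of the graphs on $N$ nodes that have a directed spanning tree. For a node set $\mathscr C$, the set $\mathbb G^N_{\mathscr C}$ consists of the graphs in which every node can be reached from $\mathscr C$. A row stochastic matrix $D$ is \emph{rooted} at a node $c$ if $d_{cc}>0$ and every node can be reached from $c$ by steps $j\to i$ with $d_{ij}>0$.
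\end{definition}

\section{Scalable output synchronization of homogeneous MAS}\label{sec2}

\subsection{Problem formulation}

Consider $N$ identical agents, each with its own disturbance $\omega_i$:
\begin{equation}\label{agent}
x_i^+=Ax_i+Bu_i+E\omega_i,\qquad \omega_i^+=S\omega_i,\qquad y_i=Cx_i+G\omega_i .
\end{equation}
Let $D$ be the row stochastic matrix with $d_{ij}=a_{ij}/(1+\bar d_{\rm in}(i))$ for $j\ne i$. Its diagonal is positive, so $D$ is rooted for every graph in $\mathbb G^N$. Agent $i$ receives only
\[
\zeta_i=\Delta_iy,\qquad \hat\zeta_i=\Delta_i\eta,
\]
where $\eta_j$ is a signal produced by the protocol of agent $j$.

\begin{problem}[\cite{lzss}]\label{prob1}
From $(C,A,B,E,G,S)$ alone, find a protocol
\[
x_{i,c}^+=A_cx_{i,c}+B_c\zeta_i+C_c\hat\zeta_i,\qquad u_i=F_cx_{i,c},\qquad \eta_i=M_cx_{i,c}
\]
such that $y_i-y_j\to0$ for all $i,j$, for every $N$, every graph in $\mathbb G^N$ and all initial states of the agents, disturbances and protocols.
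\end{problem}

Define the extended matrices
\begin{equation}\label{ext}
A_e=\begin{pmatrix}A&E\\0&S\end{pmatrix},\qquad
B_e=\begin{pmatrix}B\\0\end{pmatrix},\qquad
C_e=\begin{pmatrix}C&G\end{pmatrix}.
\end{equation}

\begin{assumption}\label{ass1}
The eigenvalues of $A$ and $S$ lie in the closed unit disc, $(C_e,A_e)$ is detectable, and $(C,A,B)$ is right-invertible.
\end{assumption}

\begin{remark}
Assumption~\ref{ass1} follows from conditions A1.1, A1.2, A1.4 and A1.5 of \cite{lzss}. Detectability is written there with $-E$ and $-G$, which is equivalent under $\omega_i\mapsto-\omega_i$.
\end{remark}

\subsection{Protocol design for homogeneous MAS}

The design has two steps.

\medskip\noindent\textbf{Step 1: Choosing the gains}

\noindent With $s_i=\col(x_i,\omega_i)$, agent \eqref{agent} reads $s_i^+=A_es_i+B_eu_i$, $y_i=C_es_i$. This system has the same transfer matrix as $(C,A,B)$, so it is right-invertible. The next lemma is proved in Appendix~\ref{appA}.

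\begin{lemma}\label{lem1}
For every right-invertible triple $(C,A,B)$ there are a matrix $K$ and an integer $\nu\ge1$ with $C(A-BK)^\nu=0$.
\end{lemma}

Choose $K$ with $C_e(A_e-B_eK)^\nu=0$, and choose $H$ with $A_e-HC_e$ Schur stable.

\medskip\noindent\textbf{Step 2: Forming the protocol}

\noindent Each agent transmits $\eta_i=\chi_i$ and runs
\begin{equation}\label{prot}
\left\{\begin{aligned}
\hat x_i^+&=A_e\hat x_i-B_eK\hat\zeta_i+H(\zeta_i-C_e\hat x_i),\\
\chi_i^+&=A_e\chi_i+B_eu_i+A_e(\hat x_i-\hat\zeta_i),\\
u_i&=-K\chi_i .
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{thm1}
Under Assumption~\ref{ass1}, Problem~\ref{prob1} is solvable, and protocol \eqref{prot} solves it.
\end{theorem}

The graph enters only through the following fact, which is proved in Appendix~\ref{appB}.

\begin{lemma}\label{lem2}
Let $D$ be rooted, and let the eigenvalues of $A$ lie in the closed unit disc. If $e_i^+=A\sum_jd_{ij}e_j+o(1)$ for all $i$, then $e_i-e_j\to0$ for all $i,j$.
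\end{lemma}

We analyze \eqref{prot} without assuming that $K$ stabilizes the state.

\begin{lemma}\label{lem3}
Let $D$ be rooted. Let $(C_e,A_e,B_e)$ be any triple such that the eigenvalues of $A_e$ lie in the closed unit disc, and let $A_e-HC_e$ be Schur stable. Suppose that
\[
s_i^+=A_es_i+B_eu_i+o(1),\qquad y_i=C_es_i,
\]
and that \eqref{prot} holds with $\zeta_i=\Delta_iy$ and $\hat\zeta_i=\Delta_i\chi$. Then, for any gain $K$ and all $i,j$,
\begin{equation}\label{sep}
(s_i-s_j)^+=(A_e-B_eK)(s_i-s_j)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
We have $(\Delta_is)^+=A_e\Delta_is-B_eK\hat\zeta_i+o(1)$ and $\zeta_i=C_e\Delta_is$. Hence
\[
(\hat x_i-\Delta_is)^+=(A_e-HC_e)(\hat x_i-\Delta_is)+o(1),
\]
and \eqref{fact} gives $\hat x_i=\Delta_is+o(1)$. Put $e_i=s_i-\chi_i$. Then $\hat x_i-\hat\zeta_i=\Delta_ie+o(1)$, so
\[
e_i^+=A_e(e_i-\Delta_ie)+o(1)=A_e\sum_jd_{ij}e_j+o(1).
\]
By Lemma~\ref{lem2}, $e_i-e_j\to0$. Therefore $u_i-u_j=-K(s_i-s_j)+o(1)$, which gives \eqref{sep}.
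\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Protocol \eqref{prot} has the required form, and its matrices depend only on the agent model. Lemma~\ref{lem3} gives \eqref{sep}. Since $C_e(A_e-B_eK)^k=0$ for $k\ge\nu$, we may apply \eqref{fact} with $M=C_e$. This yields $y_i-y_j\to0$.
\end{proof}

\begin{remark}\label{rem-state}
Problem~\ref{prob1} concerns outputs only, and the gain of Lemma~\ref{lem1} may leave unstable modes that are hidden from the output. Under the full assumptions of \cite{lzss}, another choice of $K$ recovers the state convergence noted there. The regulator equations
\begin{equation}\label{reg}
\Pi S=A\Pi+B\Gamma+E,\qquad C\Pi+G=0
\end{equation}
are solvable if $\left(\begin{smallmatrix}A-\lambda I&B\\C&0\end{smallmatrix}\right)$ has full row rank at each eigenvalue $\lambda$ of $S$ \cite[Theorem~1.9]{huangbook}. Conditions A1.5 and A1.6 of \cite{lzss} ensure this, and A1.3 provides $K_0$ with $A-BK_0$ Schur stable. Take the classical gain $K=(K_0,\;-\Gamma-K_0\Pi)$ \cite{francis} and $M=(I,\;-\Pi)$. Then $M(A_e-B_eK)=(A-BK_0)M$ and $C_e=CM$. Thus \eqref{sep} and \eqref{fact} give $x_i-x_j-\Pi(\omega_i-\omega_j)\to0$ as well as $y_i-y_j\to0$.
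\end{remark}

\section{Scalable regulated output synchronization of heterogeneous MAS}\label{sec3}

\subsection{Problem formulation}

The agents may now differ, and each of them has a local measurement $z_i$:
\begin{equation}\label{agent2}
x_i^+=A_ix_i+B_iu_i+E_i\omega_i,\quad \omega_i^+=S_i\omega_i,\quad
y_i=C_ix_i+G_i\omega_i,\quad z_i=C_i^mx_i .
\end{equation}
Their outputs are to follow the reference
\[
x_r^+=A_rx_r,\qquad y_r=C_rx_r .
\]
Let $\iota_i=1$ for the agents in a set $\mathscr C$, and $\iota_i=0$ for the others. In this section $D$ is the row stochastic matrix with $d_{ij}=a_{ij}/(2+\bar d_{\rm in}(i))$ for $j\ne i$. Agent $i$ receives
\begin{equation}\label{info}
\tilde\zeta_i=\Delta_iy+g_i(y_i-y_r),\qquad \hat\zeta_i=\Delta_i\xi,\qquad
\text{where } g_i=\frac{\iota_i}{2+\bar d_{\rm in}(i)},
\end{equation}
and $\xi_j$ is produced by the protocol of agent $j$. As in the protocol of \cite{lzss}, agent $i$ may use its own number $g_i$.\footnote{One display in \cite{lzss} has $g_i=\iota_i$. Theorem~\ref{thm2} and its proof hold unchanged under that reading.}

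\begin{problem}[\cite{lzss}]\label{prob2}
From the model \eqref{agent2} of agent $i$, the pair $(C_r,A_r)$ and $g_i$, find a protocol
\[
\left\{\begin{aligned}
x_{i,c}^+&=A_{i,c}x_{i,c}+B_{i,c}\tilde\zeta_i+C_{i,c}\hat\zeta_i+D_{i,c}z_i,\\
u_i&=E_{i,c}x_{i,c}+F_{i,c}\tilde\zeta_i+G_{i,c}\hat\zeta_i+H_{i,c}z_i,\qquad \xi_i=M_{i,c}x_{i,c}
\end{aligned}\right.
\]
such that $y_i-y_r\to0$ for all $i$, for every $N$, every graph in $\mathbb G^N_{\mathscr C}$ and all initial states of the agents, disturbances, reference and protocols.
\end{problem}

Define $A_{e,i}$, $B_{e,i}$, $C_{e,i}$ as in \eqref{ext}. Put $s_i=\col(x_i,\omega_i)$ and $C_{e,i}^m=(C_i^m,\;0)$.

\begin{assumption}\label{ass2}
The eigenvalues of $A_r$ lie in the closed unit disc, and $(C_r,A_r)$ is detectable. For each $i$, the pair $(C^m_{e,i},A_{e,i})$ is detectable and $(C_i,A_i,B_i)$ is right-invertible.
\end{assumption}

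\begin{remark}
Assumption~\ref{ass2} follows from conditions A2.1, A2.2, A3.3 and A3.4 of \cite{lzss}. The eigenvalues of $A_i$ and $S_i$ are unrestricted.
\end{remark}

\subsection{Protocol design for heterogeneous MAS}

Each agent estimates its own state, estimates the reference, and applies the gain of Lemma~\ref{lem1} to the two estimates.

\medskip\noindent\textbf{Step 1: Estimating the local state}

\noindent Choose $H_i$ with $A_{e,i}-H_iC^m_{e,i}$ Schur stable, and let
\begin{equation}\label{obs}
\hat s_i^+=A_{e,i}\hat s_i+B_{e,i}u_i+H_i(z_i-C^m_{e,i}\hat s_i),\qquad \hat y_i=C_{e,i}\hat s_i .
\end{equation}

\noindent\textbf{Step 2: Estimating the reference}

\noindent Choose $H_r$ with $A_r-H_rC_r$ Schur stable. Each agent keeps an estimate $\chi_i$ of $x_r$ and transmits $\xi_i=\col(\hat y_i,\chi_i)$, so that $\hat\zeta_i=\col(\Delta_i\hat y,\Delta_i\chi)$. For $i\in\mathscr C$ put $\theta_i=\hat y_i-(\tilde\zeta_i-\Delta_i\hat y)/g_i$, and let
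\begin{equation}\label{refobs}
\chi_i^+=\begin{cases}
A_r\chi_i+H_r(\theta_i-C_r\chi_i),& i\in\mathscr C,\\
A_r(\chi_i-\Delta_i\chi),& i\notin\mathscr C .
\end{cases}
\end{equation}

\noindent\textbf{Step 3: Zeroing the tracking error}

\noindent The system with state $w_i=\col(s_i,x_r)$, input $u_i$ and output $y_i-y_r$ has the matrices
\[
\bar A_i=\diag(A_{e,i},A_r),\qquad \bar B_i=\col(B_{e,i},0),\qquad \bar C_i=(C_{e,i},\;-C_r).
\]
Its transfer matrix is that of $(C_i,A_i,B_i)$. Lemma~\ref{lem1} therefore gives $K_i$ and $\nu_i$ with $\bar C_i(\bar A_i-\bar B_iK_i)^{\nu_i}=0$. Set
\begin{equation}\label{ctrl}
u_i=-K_i\col(\hat s_i,\chi_i).
\end{equation}

\begin{theorem}\label{thm2}
Under Assumption~\ref{ass2}, Problem~\ref{prob2} is solvable, and protocol \eqref{obs}--\eqref{ctrl} solves it.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The protocol has the required form, with $x_{i,c}=\col(\hat s_i,\chi_i)$. Since $(\hat s_i-s_i)^+=(A_{e,i}-H_iC^m_{e,i})(\hat s_i-s_i)$, we have $\hat s_i=s_i+o(1)$ and $\hat y_i=y_i+o(1)$ for every $i$.

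Put $e_i=\chi_i-x_r$. For $i\in\mathscr C$, equation \eqref{info} gives $\theta_i=y_r+o(1)$. Hence $e_i^+=(A_r-H_rC_r)e_i+o(1)$, and $e_i\to0$. For $i\notin\mathscr C$, we have $e_i^+=A_r\sum_jd_{ij}e_j$.

Fix $c\in\mathscr C$, and form $D'$ from $D$ by replacing each row indexed by $\mathscr C$ with the $c$-th unit row. Then $D'$ is rooted at $c$, because a shortest path from $\mathscr C$ to any other node uses only unchanged rows. Moreover, $e_i^+=A_r\sum_jd'_{ij}e_j+o(1)$ for every $i$, since both sides tend to zero when $i\in\mathscr C$. Lemma~\ref{lem2} gives $e_i-e_c\to0$, so every $e_i$ tends to zero.

It follows that $u_i=-K_iw_i+o(1)$, and thus $w_i^+=(\bar A_i-\bar B_iK_i)w_i+o(1)$. By \eqref{fact}, $y_i-y_r=\bar C_iw_i\to0$.
\end{proof}

\begin{remark}
The design in \cite{lzss} needs a common bound on the orders of the infinite zeros of all agents. Here no agent needs any information about the models of the others.

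Theorem~\ref{thm2} does not assert that states or inputs stay bounded. Section~\ref{ex2} shows that this can be impossible even under the assumptions of \cite{lzss}. The proof uses only the summability of $\|\bar C_i(\bar A_i-\bar B_iK_i)^k\|$, so a regulator gain as in Remark~\ref{rem-state} may be used whenever one exists.
\end{remark}

\section{Examples}

\subsection{Homogeneous MAS}\label{ex1}

Take $x_i^+=u_i+\omega_i$, $\omega_i^+=-\omega_i$ and $y_i=x_i$. The gains $K=(0,\;1)$ and $H=\col(-1,1)$ give
\[
A_e-B_eK=\begin{pmatrix}0&0\\0&-1\end{pmatrix},\qquad
A_e-HC_e=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.
\]
The second matrix is nilpotent. The first keeps the uncontrollable eigenvalue $-1$, but $C_e(A_e-B_eK)=0$. By Theorem~\ref{thm1}, protocol \eqref{prot} synchronizes the outputs on every graph with a directed spanning tree.

\subsection{Heterogeneous MAS}\label{ex2}

Let $A_r=C_r=1$, and let one of the agents, with state $x=\col(\alpha,\beta)$, be
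\[
\alpha^+=u+\omega,\qquad \beta^+=\alpha,\qquad \omega^+=-\omega,\qquad y=\alpha-\beta,\qquad z=x .
\]
This agent satisfies all the assumptions of \cite[Theorem~2]{lzss}. In Step~3 we can take $K_i=(-1,\;0,\;1,\;-1)$, since $u=\alpha-\omega+x_r$ gives $y^+=x_r$. On the other hand, $y(k)=\alpha(k)-\alpha(k-1)$ for $k\ge1$. Hence $\alpha$ is unbounded under every protocol that tracks a nonzero constant, and the regulator equations for the reference have no solution.

\section{Conclusion}

For right-invertible agents, under the stated detectability, eigenvalue and graph conditions, both synchronization problems of \cite{lzss} are solved with observers, an output-zeroing gain and one averaging lemma. The proofs are short because the exogenous modes are left in the model and only hidden from the output.

\section*{Appendices}
\appendix

\section{The proof of Lemma~\ref{lem1}}\label{appA}

Let $V_j$ be the set of initial states for which some input sequence gives $y(k)=0$ for all $k\ge j$. These sets are subspaces, with $V_0\subseteq V_1\subseteq\cdots$ and $V_0\subseteq\ker C$.

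Let $R(z)$ be a rational right inverse of the transfer matrix, and choose $\nu\ge1$ such that $z^{-\nu}R(z)$ is proper. For any initial state $x$,
\[
-R(z)\sum_{k\ge\nu}CA^kx\,z^{-k}
\]
is a power series in $z^{-1}$, and so it is the $z$-transform of an input sequence. The response to this input cancels the free response $CA^kx$ for all $k\ge\nu$. Thus $V_\nu$ is the whole state space.

Choose a basis of $V_0$ and extend it successively to $V_1,\dots,V_\nu$. For a basis vector $b$ added at stage $j\ge0$, take an input $u$ showing that $b\in V_j$, and define $Kb=-u(0)$. Then $(A-BK)b$ is the state at time $1$, and the shifted input shows that it lies in $V_{\max(j-1,0)}$. So $A-BK$ maps $V_0$ into itself and maps $V_j$ into $V_{j-1}$ for $1\le j\le\nu$. The range of $(A-BK)^\nu$ therefore lies in $V_0\subseteq\ker C$. \qed

\section{The proof of Lemma~\ref{lem2}}\label{appB}

Let $D$ be $N\times N$ and rooted at $c$. A path from $c$ can be padded with loops at $c$ to length $N$. Hence all entries in column $c$ of $D^N$ are at least some $\varepsilon\in(0,1)$. For a real vector $v$, each entry of $D^Nv$ then equals $\varepsilon v_c$ plus $1-\varepsilon$ times a convex combination of the entries of $v$. So $D^N$ multiplies $\max v-\min v$ by at most $1-\varepsilon$, while $D$ never increases it. Taking unit vectors for $v$, we get
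\[
|(D^k)_{il}-(D^k)_{jl}|\le(1-\varepsilon)^{\lfloor k/N\rfloor}\qquad\text{for all } i,j,l .
\]
The vector $e=\col(e_1,\dots,e_N)$ satisfies $e^+=(D\otimes A)e+o(1)$. Define $M$ by $Me=e_i-e_j$. The blocks of $M(D\otimes A)^k$ are $\big((D^k)_{il}-(D^k)_{jl}\big)A^k$. Their norms are summable, because $\|A^k\|$ grows at most polynomially. Now \eqref{fact} gives $e_i-e_j\to0$. \qed

\section{The proof for the original protocols}\label{appC}

We show that the two particular protocols of \cite{lzss} are covered by Lemma~\ref{lem3}. Theorems~\ref{thm1} and~\ref{thm2} do not depend on this appendix.

As displayed in \cite{lzss}, both protocols omit the state matrix that multiplies the coupling term in the second line of \eqref{prot}. The heterogeneous one also prints $\hat\zeta_i$ once without its normalization. The stacked closed-loop equations in the proofs of \cite{lzss} contain these factors, and we follow those equations. Remark~\ref{rem-typo} shows that the correction matters.

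\emph{The homogeneous protocol} is specified by a solution of \eqref{reg}, a pre-compensator $p_i^+=Sp_i+B_pv_i$, $u_i=\Gamma p_i+D_pv_i$, and gains that make $\tilde A-\tilde BK$ and $\tilde A-H\tilde C$ Schur stable, where
\[
\tilde A=\begin{pmatrix}A&B\Gamma\\0&S\end{pmatrix},\qquad
\tilde B=\begin{pmatrix}BD_p\\B_p\end{pmatrix},\qquad
\tilde C=\begin{pmatrix}C&0\end{pmatrix}.
\]
The signal $v_i$ is the output of \eqref{prot}, written for $(\tilde C,\tilde A,\tilde B)$.

\emph{The heterogeneous protocol} is specified by a triple $(C_h,A_h,B_h)$, local pre-compensators and gains with the following defining properties.
\begin{itemize}
\item Each eigenvalue of $A_h$ is zero or an eigenvalue of $A_r$, and every reference has the form $y_r=C_hx_h$ with $x_h^+=A_hx_h$.
\item Each compensated agent satisfies $\check x_i^+=A_h\check x_i+B_h\check u_i+o(1)$ and $y_i=C_h\check x_i$.
\item The matrices $A_h-B_hK$ and $A_h-HC_h$ are Schur stable.
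\end{itemize}
The signal $\check u_i$ is the output of \eqref{prot}, written for $(C_h,A_h,B_h)$, with $\tilde\zeta_i$ in place of $\zeta_i$ and $\Delta_i\chi+g_i\chi_i$ in place of $\hat\zeta_i$.

We do not repeat the constructions of these pre-compensators, which \cite{lzss} takes from the literature. Solvability has already been proved without them, and the next statement holds however they are obtained.

\begin{corollary}
For every choice of design data as above, the homogeneous protocol gives $y_i-y_j\to0$ under Assumption~\ref{ass1} on every graph in $\mathbb G^N$. Likewise, the heterogeneous protocol gives $y_i-y_r\to0$ under Assumption~\ref{ass2} on every graph in $\mathbb G^N_{\mathscr C}$.
\end{corollary}

\begin{proof}
In the homogeneous case put $\bar x_i=\col(x_i-\Pi\omega_i,\;p_i-\omega_i)$. By \eqref{reg}, $\bar x_i^+=\tilde A\bar x_i+\tilde Bv_i$ and $y_i=\tilde C\bar x_i$. Lemma~\ref{lem3} and \eqref{fact} give $\bar x_i-\bar x_j\to0$, so $y_i-y_j\to0$.

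In the heterogeneous case add a node $0$ with $\check x_0=x_h$ and $\hat x_0=\chi_0=0$. Put $d_{00}=1$, and for $i\ge1$ put $d_{0i}=0$ and $d_{i0}=g_i$ and lower $d_{ii}$ by $g_i$. This is possible because $d_{ii}\ge2/(2+\bar d_{\rm in}(i))$. The enlarged matrix is row stochastic and rooted at $0$. Its relative signals vanish at node $0$, and at node $i\ge1$ they are exactly the two signals fed to the protocol. So all $N+1$ nodes satisfy the hypotheses of Lemma~\ref{lem3}. With \eqref{fact} we get $\check x_i-x_h\to0$, so $y_i-y_r\to0$.
\end{proof}

\begin{remark}\label{rem-typo}
Without the factor $\tilde A$, the homogeneous protocol can diverge. Take the agent of Section~\ref{ex1}, which satisfies all the assumptions of \cite[Theorem~1]{lzss}. Let $\Pi=0$, $\Gamma=-1$, $B_p=D_p=1$ and $K=(0,\;-1)$, so that $\tilde BK=\tilde A$. Take two agents with $d_{12}=0$ and $d_{21}=\frac12$, and start all states of agent~1 at zero. If $\hat x_2=\frac12\bar x_2$ initially, this relation persists. Then $e=\bar x_2-\chi_2$ satisfies $e^+=(\tilde A-\frac12I)e$, and $\bar x_2^+=\tilde Ae$. With $e(0)=\col(1,1)$ we obtain $y_2(k+1)=-(-\frac32)^k$, while $y_1=0$.
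\end{remark}

\end{document}
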